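# Grid Clustering Is Universal for Learning from Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Seldin and Tishby bounded the error of a grid clustering classifier by a tradeoff between its fit and the information that its clusters retain about the feature values. We prove that this tradeoff limits every learning algorithm that ignores the names of the values, whether or not it clusters. For every distribution on $d$ categorical features and every sample size, the best achievable logarithmic regret equals the optimum of the tradeoff up to a factor $O(d)$. For weakly dependent features with many values, the ratio is asymptotically between $1-1/e$ and $1$, even as $d$ grows, and both constants are sharp. Finally, suppose the features have about $n$ values each and a bounded joint density. Then a single Bayesian grid clustering learner asymptotically matches, on each distribution, the best such algorithm designed for that distribution. This holds for up to order $n/\ln^2 n$ features and order $n\ln n$ examples, and the latter order cannot be increased.

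## 1. Introduction

The values of a categorical feature are arbitrary names. If the identifiers of the customers and products in a sales record are shuffled, a sensible learning algorithm shuffles its predictions accordingly. We call such algorithms *invariant*. Neighborhood methods, matrix factorization, and neural networks with i.i.d. initial embeddings are all invariant. So is grid clustering, which groups the values of each feature separately and predicts from the resulting cell.

Seldin and Tishby (2008; 2010) showed that the generalization of a grid clustering is controlled by
$$\Gamma=\sum_i n_iI_U(X_i;C_i),$$
together with a term proportional to the number of cells. Here $n_i$ is the number of values of feature $X_i$, $C_i$ is its cluster, and $I_U$ is mutual information under uniformly distributed values. This supports learning by a tradeoff between fit and $\Gamma$ (Seldin, Slonim & Tishby, 2007), a form of the information bottleneck (Tishby, Pereira & Bialek, 1999).

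An upper bound leaves open whether a different kind of model could learn much more from the same data. The question is most pressing when there are many features, because the number of cells grows exponentially. We answer it separately for each distribution $p$. Our benchmark is the best invariant algorithm for $p$, which may know all of $p$ except the names and may use unlimited computation. We assume no cluster structure, low rank or smoothness.

Let $R_N$ be the benchmark's cumulative logarithmic regret on $N$ examples. Let $F_N$ be the optimum over grid clusterings of $N\cdot(\text{excess logarithmic loss})+\Gamma$. The results are as follows.

- For every $p$ and $N$, we have $\frac{1-1/e}{2d}F_N\le R_N\le F_N$ (Section 4).
- For weakly dependent features with many values, the lower constant improves to $1-1/e$, up to a vanishing error per example (Section 5).
- For features with a bounded joint density, one deterministic clustering with $\Gamma=O(N)$ matches all invariant learners under all bounded losses. The constant does not depend on $d$ (Section 6).
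- In the same setting, for sample sizes from $n$ up to order $n\ln n$, one learner with no knowledge of $p$ attains the benchmark (Section 7).

Two-sided bounds on Bayesian regret are known in terms of the whole unknown parameter, through its local metric entropy (Haussler & Opper, 1997) or its rate-distortion function (Jeon & Van Roy, 2022). Here that parameter is a tuple of permutations, and our contribution is the reduction to a separate clustering of each feature. Related tradeoffs arise in multiterminal source coding (Courtade & Weissman, 2014), where separate encoding is a constraint of the problem. Our learners have no such constraint.

Gao, Lu, Ma and Zhou (2016) obtain minimax rates over biclustered matrices. Competition with an algorithm that knows the distribution up to names was established for a single variable by Orlitsky and Suresh (2015) and Valiant and Valiant (2016). Related work on arrays includes empirical Bayes methods (Wu, Weinstein & Blei, 2025) and universal graph compression (Bhatt et al., 2020; Delgosha & Anantharam, 2021). To our knowledge, none of these gives a converse to the grid clustering tradeoff, or optimality on each distribution with a growing number of features.

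## 2. A Brief Review of Entropy Inequalities

Logarithms are natural, and $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$. Besides textbook facts such as Pinsker's inequality, we use three published results.

**Theorem 1** (Bristiel & Caputo, 2024). *Let $\mu$ be a distribution on the permutations of a set of size $m\ge2$, and let $\mu_x$ be the law of the image of $x$. Then*
$$\sum_x\big(\ln m-H(\mu_x)\big)\le\kappa(m)\big(\ln m!-H(\mu)\big),\qquad \kappa(m)=\frac{m\ln m}{\ln m!}.$$

The version with constant $2$ is due to Carlen, Lieb and Loss (2006). We have $\kappa(m)\le2$, and $\kappa(m)\le\ln m/(\ln m-1)$ for $m\ge3$. Applying the theorem to conditional laws shows that, for a uniform permutation $\sigma$ and any discrete variable $W$,
$$\sum_xI(\sigma(x);W)\le\kappa(m)\,I(\sigma;W).\tag{1}$$

Second, if two distributions on $K$ points are at total variation distance $v$, then (Zhang, 2007)
$$|H(P)-H(P')|\le v\ln(eK/v).\tag{2}$$
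The right side is concave and increasing for $v\in[0,1]$.

Third, for $0<\alpha\le1/2$ and $z\in[0,1]$, the binary relative entropy satisfies
$$\mathrm{kl}(z\|\alpha)\ge\max\{2,\ln(1/\alpha)\}\,(z-\alpha)^2.\tag{3}$$
Hoeffding (1963, Theorem 1) gives the coefficient $\frac1{1-2\alpha}\ln\frac{1-\alpha}{\alpha}$ for $z>\alpha$ and $\frac1{2\alpha(1-\alpha)}$ for $z<\alpha$. Both are at least the coefficient in (3).

## 3. A Formal Definition of Invariant Learning

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, with $n_i=|\mathcal X_i|\ge2$, and put $\Lambda=\sum_i\ln n_i$. The label set $\mathcal Y$ has size $n_y$. Fix a distribution $p$ on $\mathcal X\times\mathcal Y$, and let $S_t$ consist of the first $t$ terms of an i.i.d. sequence from $p$. A *renaming* $\pi=(\pi_1,\dots,\pi_d)$ permutes each $\mathcal X_i$ and fixes the labels. It acts on samples and distributions, giving $\pi S_t$ and $\pi p$.

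**Definition 1.** *A predictor maps each sample to a distribution on $\mathcal X\times\mathcal Y$. A classification learner maps each sample to a possibly randomized rule for labeling $\mathcal X$. Either is* invariant *if renaming the sample renames the output in the same way.*

Any algorithm becomes invariant if it is run on randomly renamed data and its output is translated back and averaged. Lower bounds for invariant algorithms therefore apply to every algorithm, on at least one renaming of $p$.

Define
$$R_N=\min_{A\text{ invariant}}\ \sum_{t=0}^{N-1}\mathbb E\,D\big(p\,\|\,A(S_t)\big).$$
When $X$ is uniform, this is the cumulative excess logarithmic loss on the labels alone. For a loss $l:\mathcal Y^2\to[0,b]$, let $L_N^*$ be the least expected test loss of an invariant learner trained on $S_N$. In both definitions the algorithm may depend on $p$.

Write
$$\mathcal L(p')=\sum_x\min_{\hat y}\sum_yp'(x,y)\,l(\hat y,y)$$
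for the Bayes loss of a distribution $p'$. It is concave and $b$-Lipschitz in total variation.

From now on $\pi$ is a uniformly random renaming, independent of the sample, and
$$T_t=\pi S_t,\qquad p_t=\mathbb E[\pi p\mid T_t].$$

**Lemma 1.** *We have*
$$R_N=I(\pi;T_N),\qquad R_{t+1}-R_t=\mathbb EH(p_t)-H(p),\qquad L_t^*=\mathbb E\mathcal L(p_t).$$
*In particular, $R_t$ is concave and nondecreasing in $t$, and $L_t^*$ is nonincreasing.*

**Proof.** An invariant algorithm performs equally well on all renamings of $p$, so it cannot beat the Bayes algorithm for uniform $\pi$. That algorithm outputs $p_t$, or the optimal rule for $p_t$. It is invariant if ties are broken by a fixed order on labels. Its regret at step $t$ is $\mathbb EH(p_t)-H(p)$, and these terms sum to $H(T_N)-NH(p)=I(\pi;T_N)$. The last assertions follow because regrets are nonnegative, $p_t$ is a martingale, and $H$ and $\mathcal L$ are concave. ∎

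**Definition 2.** *A grid clustering $Q$ consists of channels $q_i(c_i|x_i)$, applied independently to the features. Put*
$$q_i(c)=\frac1{n_i}\sum_xq_i(c|x),\qquad p_Q(c,y)=\sum_xp(x,y)\prod_iq_i(c_i|x_i).$$
*With $(X,Y)\sim p$ and $C$ generated by $Q$, its complexity and distortion are*
$$\Gamma(Q)=\sum_in_iI_U(X_i;C_i),\qquad 
\Delta(Q)=\mathbb E\ln\frac{p(X,Y)\prod_in_iq_i(C_i)}{p_Q(C,Y)}.$$
*The optimal tradeoff is $F_N=\inf_Q\{N\Delta(Q)+\Gamma(Q)\}$.*

The distortion is the amount by which $Q$ reduces the divergence between $p$ and the uniform distribution. For uniform $X$ it equals $H(Y|C)-H(Y|X)$. We allow countably many clusters. Merging all but finitely many of them and passing to the limit shows that this does not change $F_N$.

We write $L(Q)=\mathcal L(p_Q)$ for the loss of the best labeling of the cells. For a deterministic clustering $h=(h_1,\dots,h_d)$, the complexity is $\Gamma(h)=\sum_in_iH_U(h_i(X_i))$.

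## 4. A Two-Sided Bound for Every Distribution

The first result makes no assumption on the distribution, the alphabets or the sample size.

**Theorem 2.** *For every $p$ and every $N\ge1$,*
$$\frac{1-1/e}{\sum_i\kappa(n_i)}\,F_N\le R_N\le F_N.$$

**Proof.** The upper bound is the change of measure argument behind Seldin and Tishby's bounds, with the table $p_Q$ supplied to the learner. Fix $Q$. For a deterministic assignment $h$ of values to clusters, let
$$g_h(x,y)=\frac{p_Q(h(x),y)}{\prod_in_iq_i(h_i(x_i))},\qquad Z_h=\sum_{x,y}g_h(x,y).$$
As a prior, draw all $h_i(x)$ independently from $q_i(\cdot)$. Let $M_Q$ be the resulting mixture of i.i.d. sources $g_h/Z_h$, using the uniform source if $Z_h=0$. Its conditional distributions form an invariant predictor.

Now draw the $h_i(x)$ independently from $q_i(\cdot|x)$ instead. This law has divergence $\Gamma(Q)$ from the prior. Under it $\mathbb EZ_h=1$, because $\sum_xq_i(c|x)=n_iq_i(c)$. Two applications of Jensen's inequality give
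$$D(p^N\|M_Q)\le\Gamma(Q)+N\Delta(Q)+N\,\mathbb E\ln Z_h\le\Gamma(Q)+N\Delta(Q).$$

For the lower bound we construct a path of clusterings $Q^t$, $t\ge0$. Take a sample from $p$ of Poisson size with mean $t$. For feature $i$, write an example as $(x,w)$, where $w$ comprises the other features and the label. The *record* of $x$ lists how often each $w$ occurs with $x$. Its entries are independent Poisson variables with means $tp(x,w)$. Let $q_i(\cdot|x)$ be the law of this record, and put $J_i(t)=n_iI_U(X_i;C_i)$.

*The derivative of $J_i$.* The following is a form of the Poisson information identity of Guo, Shamai and Verdú (2008). With $e_w$ denoting a unit vector,
$$\partial_tq_i(c|x)=\sum_wp(x,w)\,[q_i(c-e_w|x)-q_i(c|x)],$$
$$q_i(c+e_w|x)=\frac{tp(x,w)}{c_w+1}\,q_i(c|x).$$
Differentiating $J_i=\sum_{x,c}q_i(c|x)\ln[q_i(c|x)/q_i(c)]$ and shifting the index $c$ gives
$$J_i'(t)=\sum_{x,w,c}p(x,w)q_i(c|x)\ln\frac{p(x,w)\,n_iq_i(c)}{\sum_{x'}p(x',w)q_i(c|x')}.$$
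Termwise differentiation is valid because the logarithms grow at most linearly in $c$, while the weights have Poisson tails.

*The distortion.* Put $\bar q_i(x|c)=q_i(c|x)/(n_iq_i(c))$. The last display and Definition 2 can be written as
$$J_i'(t)=-H(X_i|C_i,X_{-i},Y)-\mathbb E\ln\bar q_i(X_i|C_i),$$
$$\Delta(Q^t)=-H(X|C,Y)-\sum_i\mathbb E\ln\bar q_i(X_i|C_i).$$
By the chain rule, $H(X|C,Y)\ge\sum_iH(X_i|C,X_{-i},Y)$. In the $i$-th term we may drop $C_{-i}$, since it is generated from $X_{-i}$ alone. Hence $\Delta(Q^t)\le\sum_iJ_i'(t)$.

The function $J=\sum_iJ_i=\Gamma(Q^t)$ therefore satisfies $J(t)+NJ'(t)\ge F_N$ and $J(0)=0$. Multiplying by $e^{t/N}$ and integrating over $[0,N]$ yields
$$J(N)\ge(1-1/e)F_N.\tag{4}$$

*The complexity.* Let $T$ be the renamed Poisson sample with mean size $N$. From $T$ and $\pi_{-i}$ one can compute the record of $\pi_i^{-1}(a)$ for each name $a$. The value $\pi_i^{-1}(a)$ is uniform, so data processing and (1) give
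$$J_i(N)\le\sum_aI(\pi_i^{-1}(a);T,\pi_{-i})\le\kappa(n_i)\,I(\pi_i;T\mid\pi_{-i})\le\kappa(n_i)\,I(\pi;T).$$
Finally, $I(\pi;T)=\mathbb ER_{|T|}\le R_N$ by concavity. Summing over $i$ and using (4) proves the theorem. ∎

## 5. The Sharp Constant for Many Features

The preceding proof charges each example once for every feature. We now remove this factor $d$.

Call $p$ *$(B,n)$-diffuse* if $p(x)\le B\prod_iu_i(x_i)$ for some distributions $u_i$ whose probabilities are all at most $1/n$. For instance, independent features in which no value has probability above $1/n$ are $(1,n)$-diffuse. The dependence of the label on the features is unrestricted. For $n\ge3$, put
$$\lambda=\frac{\ln n+1}{\ln n-1},\qquad \xi=\sqrt{\frac{B\Lambda(1+\ln n)}{n}},\qquad \omega=\xi\Big(\Lambda+\ln\frac{en_y}{\xi}\Big).$$

**Theorem 3.** *If $p$ is $(B,n)$-diffuse and $\xi\le1$, then for all $N,N'\ge1$,*
$$\frac{1-1/e}{\lambda}\,(F_N-N\omega)\le R_N\le F_N,\tag{5}$$
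$$\inf_Q\left\{L(Q)+b\sqrt{\frac{\Gamma(Q)}{2N'}}\right\}\le L_N^*+b\sqrt{\frac{\lambda R_N}{2N'}}+b\xi.\tag{6}$$

If all alphabets have size polynomial in $n$ and $Bd^3\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $\lambda\to1$ and $\omega\to0$.

The left side of (6) is the population form of Seldin and Tishby's bound, keeping its mutual information term. For uniform features $R_N\le N\ln n_y$. Thus whatever loss an invariant learner reaches with $N$ examples, that expression reaches within $b(\varepsilon+\xi)$ at $N'=O(N\ln n_y/\varepsilon^2)$.

The proof rests on a lemma that converts any information about the names into a grid clustering.

**Lemma 2.** *Let $p$ be $(B,n)$-diffuse, and let $W$ be a discrete variable jointly distributed with $\pi$. There is a variable $W'$ that includes $W$ and has the following property. The random grid clustering $Q$ given by*
$$q_i(a|x)=\Pr\{\pi_i(x)=a\mid W'\}$$
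*satisfies*
$$\mathbb E\,\Gamma(Q)\le\lambda I(\pi;W),\qquad \mathbb E\big\|\mathbb E[\pi p\mid W']-p_Q\big\|_{TV}\le\xi.$$

**Proof.** We remove correlations by revealing a few random coordinates, as in Montanari (2008) and Raghavendra and Tan (2012). Let $X,X^1,X^2,\dots$ be i.i.d. from $u=\prod_iu_i$, independent of $(\pi,W)$. Put
$$W_m=\big(W,(X^j,\pi X^j)_{j\le m}\big),\qquad R=I(\pi;W),$$
and let $Q_m$ be the clustering defined by $W_m$.

Its channels are doubly stochastic, so $q_i(a)=1/n_i$. Let $\kappa=\max_i\kappa(n_i)$. By (1) and the independence of the $\pi_i$,
$$\mathbb E\Gamma(Q_m)=\sum_{i,x}I(\pi_i(x);W_m)\le\kappa\sum_iI(\pi_i;W_m)\le\kappa I(\pi;W_m)\le\kappa(R+m\Lambda).\tag{7}$$
Define
$$\iota_m=\sum_{i,x}u_i(x)\,I(\pi_i(x);W_m),$$
so that $0\le\iota_m\le\mathbb E\Gamma(Q_m)/n$.

Let $\tau_m$ be the expected divergence between the law of $\pi X$ given $(X,W_m)$ and the product of its marginals. By the chain rule,
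$$\tau_m=\sum_iI\big(\pi_i(X_i);\,(X_j,\pi_j(X_j))_{j<i}\ \big|\ X_i,W_m\big).$$
Since $u$ is a product, replacing $(X_j)_{j<i}$ by $(X_j^{m+1})_{j<i}$ leaves the $i$-th term unchanged. Revealing the rest of $(X^{m+1},\pi X^{m+1})$ can only increase it. Hence $\tau_m\le\iota_{m+1}-\iota_m$.

Take $k=\lfloor R/(\Lambda\ln n)\rfloor+1$. For some $m<k$,
$$\tau_m\le\frac{\iota_k}{k}\le\frac2n\Big(\frac Rk+\Lambda\Big)\le\frac{2\Lambda(1+\ln n)}n.$$
Set $W'=W_m$. Since all $n_i\ge n$, (7) gives $\mathbb E\Gamma(Q_m)\le\kappa(1+1/\ln n)R\le\lambda R$.

If $X$ is drawn from $p$ instead of $u$, the expected divergence is at most $B\tau_m$. The distributions $\mathbb E[\pi p|W']$ and $p_Q$ are obtained by passing $X$ through the two channels being compared. By Pinsker's inequality, their expected distance is at most $\sqrt{B\tau_m/2}\le\xi$. ∎

**Proof of Theorem 3.** Apply Lemma 2 with $W=T_t$, and let $\hat p=\mathbb E[\pi p|W']$. Concavity gives $\mathbb EH(\hat p)\le\mathbb EH(p_t)$ and $\mathbb E\mathcal L(\hat p)\le L_t^*$. Since the channels are doubly stochastic, $\Delta(Q)=H(p_Q)-H(p)$. Lemma 1 and (2) now imply
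$$\mathbb E\Gamma(Q)\le\lambda R_t,\qquad \mathbb E\Delta(Q)\le R_{t+1}-R_t+\omega,\qquad \mathbb EL(Q)\le L_t^*+b\xi.\tag{8}$$
Taking $t=N$ and using the concavity of the square root proves (6).

For (5), put $F'=(F_N-N\omega)/\lambda$, which we may assume is positive. By (8) and $\lambda\ge1$, we have $F'\le R_t+N(R_{t+1}-R_t)$ for every $t$. Equivalently,
$$F'-R_{t+1}\le(1-1/N)(F'-R_t).$$
Starting from $R_0=0$, we obtain $F'-R_N\le F'/e$. The upper bound is part of Theorem 2. ∎

## 6. A Deterministic Clustering That Matches Every Learner

In this section and the next, $n=\min_in_i$ and
$$p(x)\le B/|\mathcal X|\quad\text{for all }x.\tag{9}$$
For a deterministic grid clustering $h$, let $p^h$ be obtained by averaging $p(\cdot,y)$ over each cell. Let $G=(h_i\circ\pi_i^{-1})_{i\le d}$ record the cluster of every name. Then $\mathbb E[\pi p|G]=\pi p^h$.

The next theorem says that once the clusters are known, the sample teaches almost nothing more.

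**Theorem 4.** *For every $\delta>0$ there are $c_0,C_0>0$, depending only on $\delta,B,n_y$, with the following property. If (9) holds and $\Lambda\ln n\le c_0n$, then for every $N\ge1$ there is a deterministic grid clustering $h$ with $\Gamma(h)\le C_0N$ and*
$$\mathbb E\big\|\mathbb E[\pi p\mid G,T_t]-\pi p^h\big\|_1\le\delta\qquad\text{for all }t\le N.\tag{10}$$
*In particular, $L(h)\le L_N^*+b\delta$ simultaneously for all losses bounded by $b$.*

The cell of a uniform point has entropy at most $\Gamma(h)/n\le C_0N/n$. By Markov's inequality, $\exp(C_0N/(\varepsilon n))$ cells cover all but an $\varepsilon$ fraction of $\mathcal X$. This number does not depend on $d$.

To prove the theorem we must round stochastic clusterings without accumulating an error for each feature. The following lemma gives an operator inequality, which survives tensor products. Function norms are $L^2$ norms under the uniform input distribution.

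**Lemma 3.** *Let $X$ be uniform on a finite set, let $C$ be the output of a channel with input $X$, and let $h(X)$ be a clustering that is also determined by $C$. For $0<\gamma\le1/2$, there is a refinement $h'$ of $h$ such that*
$$H(h')-H(h)\le\frac{I(X;C)-H(h)}{\gamma}$$
*and, for every real function $f$ of $X$,*
$$\|\mathbb E[f|C]\|^2\le\|\Pi f\|^2+\theta\|f-\Pi f\|^2,\tag{11}$$
*where $\Pi f=\mathbb E[f|h']$ and $\theta=3\gamma\ln(2/\gamma)$.*

**Proof.** Choose a refinement $h'$ maximizing $I(h';C)-\gamma H(h')$. Comparing it with $h$, for which $I(h;C)=H(h)$, gives the entropy bound.

Work conditionally on one cluster of $h'$, and define
$$V(f,g)=\mathrm{Cov}\big(\mathbb E[f|C],\mathbb E[g|C]\big).$$
Let $A$ be a subset of the cluster with relative size $0<\alpha\le1/2$. Splitting off $A$ cannot increase the objective, so
$$I(1_A;C)\le\gamma H(1_A)\le\gamma\alpha\Big(1+\ln\frac1\alpha\Big)\le\frac32\gamma\alpha\max\Big\{2,\ln\frac1\alpha\Big\}.$$
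Put $\eta=3\gamma/2$. By (3), $V(1_A,1_A)\le\eta\alpha$. Taking complements extends this inequality to all $\alpha$.

We pass from sets to functions by an argument in the spirit of Bilu and Linial (2006). For $f\ge0$, let $\mu_s=\Pr\{f>s\}$, so that $\|f\|^2=2\int_0^\infty s\mu_s\,ds$. For $s<t$, Cauchy–Schwarz and the trivial bound give
$$V(1_{f>s},1_{f>t})\le\min\{\eta\sqrt{\mu_s\mu_t},\ \mu_t\}.$$
Write $f=\int_0^\infty1_{f>s}\,ds$. Use the second bound when $s<\eta t$ and the first otherwise:
$$V(f,f)\le2\eta\int_0^\infty t\mu_t\,dt+\eta\iint_{\eta t<s<t}\Big(\frac st\mu_s+\frac ts\mu_t\Big)ds\,dt=\eta\ln(e/\eta)\,\|f\|^2.$$
Splitting a general $f$ into positive and negative parts gives
$$V(f,f)\le2\eta\ln(e/\eta)\|f\|^2\le\theta\|f\|^2.$$
Apply this to $f-\Pi f$ in each cluster and average over clusters. This bounds $\|\mathbb E[f|C,h']\|^2$ by the right side of (11). Conditioning on $C$ alone can only decrease the norm. ∎

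**Proof of Theorem 4.** We use an energy increment argument, as in the weak regularity lemma (Frieze & Kannan, 1999). Define
$$\Phi(p')=|\mathcal X|\sum_{x,y}p'(x,y)^2.$$
All distributions to which we apply $\Phi$ have entries at most $B/|\mathcal X|$. On these, $\Phi$ lies in $[0,B]$ and is $4B$-Lipschitz in total variation.

Fix $\beta,\gamma>0$, to be chosen below, with $\gamma\le1/2$ and $\theta\le1$. Let $h$ maximize
$$\Phi(p^h)-\beta\,\Gamma(h)/N$$
over deterministic grid clusterings. Comparison with the trivial clustering gives $\Gamma(h)\le BN/\beta$, so we take $C_0=B/\beta$.

Fix $t\le N$. The entropy bound on multinomial coefficients gives $H(G)\le\Gamma(h)$. Each $\pi p$ has divergence at most $\ln(Bn_y)$ from the uniform distribution. Therefore
$$I(\pi;G,T_t)\le\Gamma(h)+N\ln(Bn_y).$$
Apply Lemma 2 with $W=(G,T_t)$. Since $\Lambda\ge\ln n$, a small $c_0$ forces $n$ to be large. We may thus assume $\lambda\le\min\{2,1+\beta/B\}$, which gives
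$$\mathbb E\Gamma(Q)-\Gamma(h)\le N\big(1+2\ln(Bn_y)\big).\tag{12}$$

For each outcome of $W'$, the output $a$ of the channel $q_i$ determines $h_i(X_i)=G_i(a)$. Apply Lemma 3 to each feature, obtaining a refinement $h'$ and projections $\Pi_i$. Let $P_i$ be the positive semidefinite operator with $\langle f,P_if\rangle=\|\mathbb E[f|C_i]\|^2$. By (11),
$$\bigotimes_iP_i\ \preceq\ \bigotimes_i\big(\Pi_i+\theta(\mathrm{Id}-\Pi_i)\big)\ \preceq\ \bigotimes_i\Pi_i+\theta\,\mathrm{Id}.$$
The second inequality holds because the middle operator is the identity on the range of $\bigotimes_i\Pi_i$ and has eigenvalues at most $\theta$ on its orthogonal complement.

Evaluate these quadratic forms at $|\mathcal X|\,p(\cdot,y)$ and sum over $y$. Since the channels are doubly stochastic, the left side becomes $\Phi(p_Q)$. Using also the maximality of $h$ and the entropy bound in Lemma 3,
$$\Phi(p_Q)\le\Phi(p^{h'})+\theta B\le\Phi(p^h)+\frac{\beta}{\gamma N}\big(\Gamma(Q)-\Gamma(h)\big)+\theta B.\tag{13}$$

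Put $\tilde p_t=\mathbb E[\pi p|G,T_t]$. By convexity and Lemma 2, $\mathbb E\Phi(\tilde p_t)\le\mathbb E\Phi(p_Q)+4B\xi$. Since $\mathbb E[\tilde p_t|G]=\pi p^h$, Cauchy–Schwarz and orthogonality give the first inequality below, and (12) and (13) give the second:
$$\frac1{n_y}\mathbb E\|\tilde p_t-\pi p^h\|_1^2\le\mathbb E\Phi(\tilde p_t)-\Phi(p^h)\le\frac\beta\gamma\big(1+2\ln(Bn_y)\big)+\theta B+4B\xi.$$
Choose $\gamma$, then $\beta$, then $c_0$, so that the right side is at most $\delta^2/n_y$. This proves (10). Finally,
$$L_N^*\ge\mathbb E\mathcal L(\tilde p_N)\ge\mathcal L(p^h)-b\delta=L(h)-b\delta.\qquad∎$$

## 7. A Single Learner for All Distributions

So far the clustering and its table have depended on $p$. We now learn both, using a Bayesian co-clustering model of a familiar kind (Kemp et al., 2006). The prior on clusterings is essentially that of Seldin and Tishby (2008), but small cells share their parameters.

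Let $M$ be the law of the following process.

1. For each feature, choose the number of clusters $m_i$ uniformly from $\{1,\dots,n_i\}$. Choose their positive sizes uniformly, and then choose uniformly an assignment with those sizes.
2. Call a cell *large* if it contains at least a fraction $n^{-1/2}$ of $\mathcal X$. Each large cell is a block. The remaining cells, if any, together form one more block.
3. Choose a distribution on pairs (block, label) uniformly from the simplex. Draw examples i.i.d. from it, with $x$ uniform within its block.

The predictor $M(\cdot|S_t)$ is invariant and depends only on the alphabets.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is $c_1>0$, depending only on $\varepsilon,B,n_y$, with the following property. Suppose*
$$\Lambda\ln n\le c_1n,\qquad n\le N\le c_1n\ln n.$$
*Then for every $p$ satisfying (9), the regret of $M$ is at most $R_N+\varepsilon N$.*

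*Moreover, let $N_-=\lfloor(1-\varepsilon)N\rfloor$. Choose $t$ uniformly from $\{N_-,\dots,N-1\}$, and classify by the rule that is optimal for $M(\cdot|S_t)$. The expected loss is at most $L^*_{N_-}+\varepsilon b$.*

**Proof.** Let $P$ be the law of $T_N$. By invariance, the regret of $M$ is
$$\mathbb E\,D\big((\pi p)^N\|M\big)=R_N+D(P\|M).$$
We show that $D(P\|M)\le\varepsilon^3N/2$.

Take $h$ from Theorem 4, with $\delta$ to be chosen and $c_1\le c_0$. In each feature, merge all clusters of relative size below $n^{-1/2}$ into one. Call the result $\bar h$, and let $\bar p$ be the average of $p$ over its blocks.

Every large cell of $h$ is a block of $\bar h$, so $\bar p=p^h$ on these cells. By Markov's inequality, the other cells have uniform measure at most $2\Gamma(h)/(n\ln n)\le2C_0c_1$. Hence
$$\|\bar p-p^h\|_1\le4BC_0c_1.\tag{14}$$

Let $\bar G=(\bar h_i\circ\pi_i^{-1})_i$, which is a function of $G$. The chain rule and convexity give
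$$D(P\|M)\le D(\text{law of }\bar G\,\|\,\text{prior})+\mathbb E\,D\big(P(\cdot|G)\,\|\,M(\cdot|\bar G)\big).\tag{15}$$

Consider the first term. The assignment $\bar G$ is uniform among those with its cluster sizes. There are at most $n_i^{\bar m_i-1}$ size profiles with $\bar m_i$ clusters, so the term is at most $\sum_i\bar m_i\ln n_i$. Each cluster of $h_i$ with relative size in $[n^{-1/2},1/2]$ contributes at least $n^{-1/2}\ln2$ to its entropy. Thus $\bar m_i\le2+2\sqrt n\,H_U(h_i)$. Using $\ln n_i\le n_i(\ln n)/n$, the first term is at most
$$2\Lambda+\frac{2\ln n}{\sqrt n}\,\Gamma(h).$$

For the second term, note that there are at most $\sqrt n+1$ blocks. The standard bound for the uniform mixture of multinomial sources gives, for every sample $S$ of size $N$,
$$M(S|\bar G)\ge(N+1)^{-n_y(\sqrt n+1)}\,(\pi\bar p)^N(S).$$
The second term of (15) is therefore at most
$$n_y(\sqrt n+1)\ln(N+1)+\sum_{t<N}\mathbb E\,D(\tilde p_t\|\pi\bar p),$$
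where again $\tilde p_t=\mathbb E[\pi p|G,T_t]$.

The distributions $\tilde p_t$ and $\pi\bar p$ give the same mass to each pair (renamed block, label), and $\pi\bar p$ is constant on each such pair. So their divergence equals $H(\pi\bar p)-H(\tilde p_t)$. For $s,s'\in[0,B]$ we have
$$|s\ln s-s'\ln s'|\le B\sqrt{|s-s'|},$$
by Cauchy–Schwarz and $\int_0^B(1+\ln s)^2ds=B(1+\ln^2B)\le B^2$. Applying this to the entries of the two distributions, multiplied by $|\mathcal X|$, gives
$$D(\tilde p_t\|\pi\bar p)\le B\sqrt{n_y\|\tilde p_t-\pi\bar p\|_1}.$$

Combining these estimates with (10), (14) and $N\ge n$,
$$\frac{D(P\|M)}N\le\frac{2\Lambda}n+\frac{2C_0\ln n}{\sqrt n}+\frac{n_y(\sqrt n+1)\ln(n+1)}n+B\sqrt{n_y(\delta+4BC_0c_1)}.$$
The hypotheses imply $n\ge e^{1/c_1}$. Choosing first $\delta$ and then $c_1$ small enough makes the right side at most $\varepsilon^3/2$.

For classification, the chain rule gives
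$$D(P\|M)=\sum_{t<N}\mathbb E\,D\big(p_t\|M(\cdot|T_t)\big).$$
The average of the last $N-N_-\ge\varepsilon N$ terms is at most $\varepsilon^2/2$. By Pinsker's inequality, the corresponding average total variation distance is at most $\varepsilon/2$. Under $p_t$, the rule optimal for $M(\cdot|T_t)$ exceeds the Bayes loss by at most $2b$ times this distance. Invariance and Lemma 1 complete the proof. ∎

## 8. Examples

Four examples show where the results are tight. The features are independent and uniform unless stated otherwise.

**The constants $1-1/e$ and $1$ are sharp.** Fix any $d$, let all $n_i=n$ be even, and let $Y$ be a balanced binary function of $X_1$. Then $\Delta(Q)=\ln2-I(Y;C)$ and $\Gamma(Q)\ge nI(Y;C)$, so $F_n=n\ln2$. Only the first occurrence of each value of $X_1$ is informative. Hence
$$R_n\le\big(1-(1-1/n)^n\big)\,n\ln2=(1-1/e+o(1))F_n.$$
In the same example $R_1=F_1=\ln2$.

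**The order $d$ in Theorem 2 is necessary.** Let $Y$ be the parity of $d$ binary features. There are only two renamed distributions, and $R_N=\ln2$ for $N\ge1$. For each $i$,
$$I(Y;C)\le I(Y;C_i,X_{-i})=I(X_i;C_i).$$
Thus $\Gamma(Q)\ge2d\,I(Y;C)$, and $F_N=2d\ln2$ for $N\ge2d$.

**The dependence allowed in Theorem 3 is nearly maximal.** For fixed $d$, that theorem permits $B=n^{1-\varepsilon}$. Let $d=2$ and $n_y=1$, and let $X_1=X_2$ be uniform on $n$ values, so that $B=n$. There are $n!$ renamed distributions, so $R_N\le n\ln n$. On the other hand, $\Delta(Q)=\ln n-I(C_1;C_2)$ and $\Gamma(Q)\ge2nI(C_1;C_2)$. Therefore $F_{2n}=2n\ln n$ and $R_{2n}/F_{2n}\le1/2<1-1/e$.

**The order $n\ln n$ in Theorem 5 is maximal for any learner.** Let $d=2$ and $n_1=n_2=n$, and let $Y=f(X)$ for an arbitrary binary table $f$, with zero-one loss. Binary entropy dominates the Bayes error, so Lemma 1 gives
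$$L_t^*\le R_{t+1}-R_t\le\frac{R_t}t\le\frac{2n\ln n}t.$$
For every $f$, the benchmark thus has error at most $1/10$ once $t\ge20n\ln n$. Any single learner has error at least $\frac12(1-N/n^2)$ on average over uniformly random $f$, since unseen entries are independent fair bits. For $N=o(n^2)$, its error on some $f$ is therefore at least $1/2-o(1)$.

## 9. Discussion

The complexity $\sum_in_iI_U(X_i;C_i)$ was introduced to analyze one family of models. Theorems 2 and 3 show that it measures the difficulty of the learning problem itself, for each distribution and for all invariant algorithms.

Seldin and Tishby identified the number of cells as the obstacle to using grid clustering with many features. Under the hypotheses of Theorem 5 this obstacle is not statistical. No invariant learner can profit from more than a small number of cells, and pooling the others gives an asymptotically optimal learner. Condition (9) matters here, because it bounds the information that one example carries about the names.

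Two questions remain. We do not know whether Theorem 2 holds with a constant independent of $d$ for every distribution once all features have at least three values. Also, the mixture in Section 7 sums over all clusterings, and we make no claim that it can be evaluated efficiently. It is open whether grid clustering remains universal when both the learner and its competitors must run in polynomial time.
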